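# The Blocklength Required by the Sphere-Packing Bound for Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazari, Pradhan and Anastasopoulos tightened Haroutunian's sphere-packing bound for the discrete memoryless (DM) multiple-access channel (MAC) by making the inputs conditionally independent. We determine how long a code must be before this improvement applies, in the worst case over $K$-user channels with joint input alphabet $\mathcal X$ and $q$ outputs. Allow any fixed slack in the rates and the exponent. Then Haroutunian's bound holds once the blocklength $n$ is polylogarithmic in $q$. The improved bound holds, even for average error, once $n$ exceeds $\min\{\log|\mathcal X|,q^{K-1}\}$ by a factor polylogarithmic in $q$. Neither term in the minimum can be replaced by a smaller power: for each $0<\theta<K-1$ we construct channels with large $q$, and codes of length $n=\lceil q^\theta\rceil\ge\log|\mathcal X|/(2\log q)$, whose maximal error exponent exceeds the improved bound by an arbitrarily large factor. We also give a weaker sum-rate bound, with an optimal constant, whose required blocklength does not depend on the alphabets when the rate slack is a fixed fraction of $\log q$.

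## 1 introduction

A DM-MAC with $K\ge2$ users is a stochastic matrix $W:\mathcal X\to\mathcal Z$ between finite sets, where $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$. We put $q\triangleq|\mathcal Z|$ and assume $q,|\mathcal X|\ge2$. Throughout, $S$ is a nonempty subset of $[K]=\{1,\dots,K\}$, and $R_S\triangleq\sum_{k\in S}R_k$.

Call a distribution $P$ of $(Q,X)$ *admissible* if $X_1,\dots,X_K$ are independent given the finite-valued variable $Q$. For a test channel $V$, write

$$I_V^S\triangleq I_V(X_S\wedge Z|X_{S^c},Q).$$

The capacity region of $W$ consists of the rate vectors $\mathbf R$ for which some admissible $P$ gives $R_S\le I_W^S$ for all $S$.

Haroutunian [2] bounded the error exponent by

$$E_H(\mathbf R)\triangleq\sup_P\ \inf\{D(V\|W|P): I_V^S\le R_S\text{ for some }S\},\tag{1}$$

where $Q$ is constant and $P$ is any distribution on $\mathcal X$. For two users, Nazari, Pradhan and Anastasopoulos [1] used the wringing method of Dueck [3] and Ahlswede [4] to bound the maximal error exponent by

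$$E_{NPA}(\mathbf R)\triangleq\sup_{P_X}\ \inf\{D(V\|W|P_X):\mathbf R\notin C_V(P_X)\}.\tag{2}$$

Here $V:\mathcal X\to\mathcal Z$, and $\mathbf R\in C_V(P_X)$ means that some admissible distribution with marginal $P_X$ and $|\mathcal Q|\le2^K$ gives $R_S\le I_V^S$ for all $S$.

Their proof applies when $n$ is sufficiently large for the given channel, and so does their later bound for average error [5]. Since then, Kosut [6] has made wringing more efficient, Han and Yagi [7] have given a $K$-user form of Ahlswede's bound, and Yavas and Tan [8] have found exact second-order rates for a broad class of MACs. These three works concern a fixed channel and a constant error probability. For one user, the sphere-packing bound is known to be insensitive to the alphabets [9]. One might therefore expect a better proof to give (2) at blocklengths polylogarithmic in $q$.

We show that this is impossible, and we locate the threshold.

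* For each $0<\theta<K-1$ there are channels and codes of length $\lceil q^\theta\rceil$ whose maximal error exponent is at least a constant depending only on $K$, while $E_{NPA}$ is arbitrarily small (Theorem 2).
* With fixed slack, (1) holds from a length of order $\log^3q$. A bound at least as strong as (2) holds for average error from a length of order $\min\{\log|\mathcal X|,q^{K-1}\}\log^{K+3}q$ (Theorem 3).
* From a length independent of the alphabets, the exponent at sum rate $R$ is at most $\frac{1-1/K}{1-r}$ times the independent-input sum-rate exponent at $rR$, for $1/K<r<1$. This holds up to an arbitrarily small fraction of $\log q$ in the rate and an arbitrarily small relative error in the exponent. The factor is optimal for every such $r$ (Theorem 4).

The channels in our examples depend on $n$, so the asymptotic theorem of [1] is not contradicted. Their input alphabets are exponentially large in $n$. By Theorem 3 this is unavoidable, up to polylogarithmic factors in $\log|\mathcal X|$.

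Several ideas are borrowed. Noorzad, Effros, Langberg and Ho [10] studied cooperation using a MAC governed by a random binary matrix, which they analyzed by splitting input distributions into uniform ones. Our channels build on theirs. The converse uses the box-counting inequality of [11], [12], and the link between multi-user codes and Zarankiewicz's problem is due to Ahlswede [13]. It also uses the weighting rule of Cover's universal portfolio [14], and it mixes output distributions belonging to different slopes, as in Augustin's method [9]. The factor $1/(1-r)$ occurs, for a different reason, in Sahai's focusing bound [15].

Section 2 fixes notation. Section 3 states the results and derives the examples from an intermediate theorem. That theorem and the converse bounds are proved in the Appendix.

## 2 Preliminaries

Logarithms are natural unless a base is shown. A code of length $n$ has message tuples $i\in\mathcal M=[M_1]\times\dots\times[M_K]$, a codeword in $\mathcal X_k^n$ for each message of user $k$, and disjoint decoding sets $D_i\subset\mathcal Z^n$. Its rates are $\hat R_k=\frac1n\log M_k$.

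We write $x_t(i)\in\mathcal X$ for the input at time $t$, and put $W_{i,t}\triangleq W(\cdot|x_t(i))$ and $W_i\triangleq\prod_tW_{i,t}$. The average and the maximum of $W_i(D_i^c)$ over $i$ are $P_e$ and $P_e^m$. With $M=|\mathcal M|$, the *density* of a set $\mathcal A\subset\mathcal M$ is $|\mathcal A|/M$.

Two further exponents are needed. The first is

$$E_{sp}(\mathbf R)\triangleq\sup_{P\text{ admissible},\ |\mathcal Q|\le2^K}\ \inf\{D(V\|W|P):I_V^S\le R_S\text{ for some }S\},\tag{3}$$

in which $V$ may depend on $Q$. Every test channel allowed in (2) for the marginal $P_X$ is allowed in (3) for $P$. Hence $E_{sp}\le E_{NPA}$. The second keeps only the sum-rate constraint:

$$E_\Sigma(R)\triangleq\sup_{P=P_1\times\dots\times P_K}\ \inf\{D(V\|W|P):I_V(X\wedge Z)\le R\}.\tag{4}$$

An infimum over the empty set is $+\infty$.

## 3 main result

In our examples, a random set $\Gamma$ of message tuples sees a wide channel with rare erasures. All other tuples see a narrower channel without erasures. A single-letter test channel can erase the wide channel cheaply, because it pays only for the fraction of tuples that lie in $\Gamma$. An actual tuple stays in one class for the whole block, so it has no such cheap error event. Independent inputs could concentrate on one class, but then they would carry too little information.

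**Definition 1.** *Let $s=2^b$, $\mathcal V=\mathbb F_2^d$, $\Gamma\subset\mathcal V^K$, $0<\alpha<1$ and $L>0$. Let $a_{k,t}:\mathcal V\to\mathbb F_2^b$ be linear maps, for $k\in[K]$ and $t\in[n]$. User $k$ inputs a pair $(t_k,v_k)\in[n]\times\mathcal V$. If the $t_k$ are not all equal, the output is $\perp$.*

*If they all equal $t$, form the strings $a_k=a_{k,t}(v_k)$ and $a_0=a_1+\dots+a_K$. When $v=(v_1,\dots,v_K)\notin\Gamma$, cut each string to its first $\lceil\alpha b\rceil$ bits.*

* *The selector channel outputs $(k,a_k)$, with $k$ uniform on $\{0,\dots,K\}$.*
* *The parallel channel outputs $(a_1,\dots,a_K)$.*

*Let $\mathcal G$ be the set of inputs with equal $t_k$ and $v\in\Gamma$. On $\mathcal G$, both channels replace the output by $\perp$ with probability $e^{-L}$. In the associated code, user $k$ sends the message $v_k\in\mathcal V$ as $(1,v_k),\dots,(n,v_k)$.*

We say that $a_k$ *involves* user $k$, and that $a_0$ involves every user. The following intermediate result is proved in the Appendix.

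**Theorem 1.** *Fix $K$, numbers $\alpha,p,\xi,\zeta\in(0,1)$, $L>0$, $0<\theta<\theta'$, and one of the two channels. Let $b$ be sufficiently large, $n\le s^\theta\log s$, and $d=\lfloor(1-\xi)\zeta nb\rfloor$. Then $\Gamma$, the linear maps and the decoder can be chosen with the following properties.*

*(i) Decoding is correct whenever, for every $S$, the received strings that involve a user of $S$ have at least $\zeta nb|S|$ bits in total.*

*(ii) For every product distribution $P$ on $\mathcal X$ there are a set $\mathcal H\subset\mathcal X$ and functions $\beta_1,\dots,\beta_K:\mathcal X\to[0,1]$ such that*

$$|P(\mathcal G\cap\mathcal H)-pP(\mathcal H)|\le\xi,\qquad\sum_{k=1}^K\beta_k-\max_{1\le k\le K}\beta_k\le\theta'\ \text{ outside }\mathcal H.\tag{5}$$

*Moreover, if $V$ differs from $W$ only in the erasure probabilities of inputs in $\mathcal G$, then*

$$I_V(X\wedge Z)\le\mathbb E_V[\lambda]\log s+O_K(1).\tag{6}$$

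*Here $\lambda$ is a sum over the strings $a_k$ present in the output. Each contributes $\beta_k$ on $\mathcal G$ and $\min\{\alpha,\beta_k\}$ outside $\mathcal G$, with $\beta_0\triangleq1$. In particular $\lambda=0$ when the output is $\perp$.*

**Theorem 2.** *(Failure below the threshold). Let $K\ge2$, $0<\theta<K-1$ and $\eta>0$, and put $E_K=(2K(K+1))^{-2}$. For arbitrarily large $q$ there are a DM-MAC with $q$ outputs, a positive rate vector $\mathbf R$, and a code of length $n=\lceil q^\theta\rceil$, such that $\log|\mathcal X|\le2n\log q$ and*

$$\hat R_k\ge R_k+1\ \text{ for all }k,\qquad P_e^m\le e^{-nE_K},\qquad E_{NPA}(\mathbf R)\le\eta.\tag{7}$$

*Proof.* Choose $\theta'\in(\theta,K-1)$ and set

$$\gamma=\frac{2+\theta'}{K+1}<1,\qquad\alpha=\frac{1+\gamma}2,\qquad\kappa=\frac1{K(K+1)}.$$

Fix $L$ so large that $e^{-L}\le\kappa/2$ and $2e^{-(1-\alpha)L}\le e^{-1}$. Then fix $p>0$ so small that

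$$\gamma\le\alpha(1-p),\qquad2pL\Big(1+\frac1{\alpha-\gamma}\Big)\le\eta.$$

Apply Theorem 1 to the selector channel, with $\xi=\alpha p/4$ and $\zeta=\alpha/K$, and let $b\to\infty$. Since $s\le q=O(s)$, the length $n=\lceil q^\theta\rceil$ is allowed, and $\log|\mathcal X|\le K\log n+n\log s\le2n\log q$. Put

$$R_k=\frac\alpha K\Big(1-\frac p2\Big)\log s.$$

Then $\hat R_k-R_k\ge\frac{\alpha p}{4K}\log s-\log2\ge1$.

We first bound the error probability of an arbitrary message tuple. Let $n_S$ count the received strings that involve a user of $S$. Each string has at least $\alpha b$ bits. For $S\ne[K]$, the variable $n_S$ is binomial, and

$$\frac{\mathbb En_S}n\ge\frac{|S|+1}{K+1}-\frac\kappa2\ge\frac{|S|}K+\frac\kappa2.$$

By Hoeffding's inequality, condition (i) fails for this $S$ with probability at most $e^{-n\kappa^2/2}$. For $S=[K]$ the condition always holds outside $\Gamma$. On $\Gamma$ it fails only after more than $(1-\alpha)n$ erasures, which has probability at most $2^ne^{-(1-\alpha)Ln}\le e^{-n}$. Thus $P_e^m\le2^Ke^{-n\kappa^2/2}\le e^{-nE_K}$.

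We now bound (2). Let $V$ output $\perp$ on all of $\mathcal G$ and agree with $W$ elsewhere. Take a product distribution $P$ and put $h=1-P(\mathcal H)$. For an input outside $\mathcal H$, the mean of $\lambda$ is at most $(1+\sum_{k\ge1}\beta_k)/(K+1)\le\gamma$. Therefore (5) and (6) give

$$I_V^{[K]}/\log s\le h\gamma+(1-h)\alpha(1-p)+\xi+o(1),\tag{8a}$$

$$I_W^{[K]}/\log s\le h\gamma+(1-h)(\alpha+p)+\xi+o(1),\tag{8b}$$

$$P(\mathcal G)\le h+p+\xi,\tag{8c}$$

uniformly in $P$. These bounds are affine in $h$. Averaging over $Q$ extends them to every admissible distribution, with $h$ replaced by its mean.

By (8a), $I_V^{[K]}\le(\alpha(1-3p/4)+o(1))\log s<R_{[K]}$. Hence $\mathbf R\notin C_V(P_X)$ for every $P_X$.

If $\mathbf R\notin C_W(P_X)$, the infimum in (2) is zero. Otherwise some admissible distribution with marginal $P_X$ has $I_W^{[K]}\ge R_{[K]}$. For it, (8b) gives $h(\alpha-\gamma)\le2p$. Then (8c) yields

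$$D(V\|W|P_X)=L\,P_X(\mathcal G)\le2pL\Big(1+\frac1{\alpha-\gamma}\Big)\le\eta.\qquad\square$$

The proof does not use the bound on $|\mathcal Q|$. The next theorem shows that its range of blocklengths is essentially the largest possible.

**Theorem 3.** *(Sphere Packing Bound). For $K\ge2$ and $0<\delta<1$ there is a constant $C=C(K,\delta)$ with the following property. Consider any DM-MAC, any nonnegative rate vector $\mathbf R$, and any code with $\hat R_k\ge R_k+\delta$ for all $k$. If*

$$n\ge C\min\{\log|\mathcal X|,\ q^{K-1}\}\,(\log q)^{K+3},\tag{9}$$

*then*

$$P_e^m\ge P_e\ge\tfrac18\exp\{-n(1+\delta)E_{sp}(\mathbf R)\}.\tag{10}$$

*With $E_H$ in place of $E_{sp}$, inequality (10) holds as soon as $n\ge C(\log q)^3$.*

The proof is in the Appendix. Since $E_{sp}\le E_{NPA}$, inequality (10) also holds with $E_{NPA}$. By Theorem 2, neither $\log|\mathcal X|$ nor $q^{K-1}$ in (9) can be replaced by a smaller power of itself, even for $E_{NPA}$ and maximal error.

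Applied to the codes of Theorem 2, the last part of Theorem 3 gives $E_H(\mathbf R)\ge E_K/2$. Thus (2) can be smaller than (1) by an arbitrarily large factor.

Finally, we determine what remains of the sum-rate bound when $n$ is not allowed to depend on the alphabets.

**Theorem 4.** *Let $K\ge2$, $1/K<r<1$ and $0<\delta<1$.*

*(a) For every $E>0$ there is $n_0=n_0(K,\delta,E)$ such that, on every DM-MAC, a code with $n\ge n_0$, sum rate $R$ and $P_e\le e^{-(1+\delta)nE}$ satisfies*

$$E_\Sigma(rR-\delta\log q)\ge\frac{1-r}{1-1/K}\,E.\tag{11}$$

*(b) There are $E,\delta'>0$ such that, for every $n$, some DM-MAC has a code of length $n$ and sum rate $R$ with $P_e^m\le e^{-nE}$ and*

$$E_\Sigma(rR-\delta'\log q)\le(1+\delta)\frac{1-r}{1-1/K}\,E.\tag{12}$$

*Proof.* Part (a) is proved in the Appendix. For (b), take a small $\xi>0$ with $r'\triangleq r-5\xi>1/K$. Apply Theorem 1 to the parallel channel with

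$$\alpha=\zeta=1/K,\qquad p=1-r',\qquad\theta'=2\theta=\xi,\qquad e^{-L}\le p.$$

Fix $n$ and let $b\to\infty$. Then $R\ge(1-\xi-o(1))\log s$ and $\log q=(K+o(1))\log s$.

By (i), an error requires more than $(1-1/K)n$ erasures. Hence $P_e^m\le e^{-nE}$ with $E=(1-1/K)L-\log2$.

Given a product distribution $P$, let $V$ erase with probability $1$ on $\mathcal G\cap\mathcal H$ and with probability $p$ on $\mathcal G\setminus\mathcal H$. The corresponding divergences are $L$ and at most $pL$. So (5) gives

$$D(V\|W|P)\le(p+\xi)L=(1-r+6\xi)L.$$

We bound $\mathbb E_V\lambda$ in three cases.

* On $\mathcal H$, only inputs outside $\mathcal G$ contribute. They have $\lambda\le K\alpha=1$ and probability at most $r'P(\mathcal H)+\xi$.
* On $\mathcal G\setminus\mathcal H$, the mean of $\lambda$ is at most $r'(1+\xi)\le r'+\xi$.
* Outside $\mathcal G\cup\mathcal H$, we have $\lambda\le1/K+\xi\le r'+\xi$.

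By (6), for large $b$,

$$I_V(X\wedge Z)\le(r-3\xi+o(1))\log s\le rR-\frac\xi K\log q.$$

Thus (12) holds with $\delta'=\xi/K$, provided $\xi$ is small enough and $L$ is large enough. $\square$

## 4 appendix

We begin with the construction and then prove the converse bounds.

*Proof of Theorem 1.* (i) The *pattern* of a received word records the string length, the erased positions and the selected indices. There are at most $2(K+2)^n$ patterns. Given the pattern, the received strings are linear functions of $v$.

Choose the maps $a_{k,t}$ independently and uniformly. Fix a pattern that satisfies the condition in (i). A vector $v$ whose nonzero components are exactly those in $S$ is mapped to zero with probability at most $2^{-\zeta nb|S|}$. There are at most $2^{d|S|}$ such vectors. So the probability that some such pattern gives a non-injective map is at most

$$2^{K+1}(K+2)^n2^{-\xi\zeta nb}<1$$

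for large $b$. Fix maps for which this does not happen, and decode by solving the linear equations.

(ii) Put $\kappa=(\theta'-\theta)/(K+1)$. Call a product subset of $\mathcal V^K$ with side sizes $m_1,\dots,m_K$ *large* if $\prod_km_k\ge s^{\theta+\kappa}\max_km_k$. Include each tuple in $\Gamma$ independently with probability $p$.

At most $|\mathcal V|^{Km}$ nonempty product sets have longest side $m$, and $\log|\mathcal V|\le s^\theta\log^2s$. By Hoeffding's inequality, the probability that the relative size of $\Gamma$ in some large product set differs from $p$ by more than $\xi/2$ is at most

$$\sum_{m\ge1}2\exp\{Kms^\theta\log^2s-\xi^2ms^{\theta+\kappa}/2\}<1.$$

Fix $\Gamma$ with no such deviation.

Let $P$ be a product distribution. Let $T$ be the common value of the $t_k$, with $T=0$ if they differ. Inputs with $T=0$ are placed outside $\mathcal H$ and get $\beta_1=\dots=\beta_K=0$. Given $T=t\ne0$, the $v_k$ are independent, say with distributions $\nu_k$. Define

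$$\beta_k=\min\{1,\log_s(1/\nu_k(v_k))\}.$$

For each $k$, split $\mathcal V$ into levels according to $j_k=\lfloor\beta_k/\kappa\rfloor$. Call a product of levels a *cell*. Place a cell in $\mathcal H$ if one of its points has $\sum_k\beta_k-\max_k\beta_k>\theta'$. This ensures the second part of (5). It also gives, for every cell in $\mathcal H$ and every $k$,

$$\kappa\sum_{l\ne k}j_l>\theta'-(K-1)\kappa=\theta+2\kappa.\tag{13}$$

Let $\eta_0=\xi/(2K(1+1/\kappa))$. Cells having a level of mass below $\eta_0$ have total mass at most $\xi/2$. In any other cell, the conditional distribution of $v_l$ has atoms at most $1/m_l$, where

$$m_l=\max\{1,\lfloor\eta_0s^{\kappa j_l}\rfloor\}\ge\eta_0s^{\kappa j_l}/2.$$

Such a distribution is a mixture of uniform distributions on sets of size $m_l$. If the cell is in $\mathcal H$, then by (13) the products of these sets are large, once $s$ is large. So $\Gamma$ has conditional probability within $\xi/2$ of $p$ in the cell. Summing over cells and over $t$ proves the first part of (5).

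It remains to prove (6). We have $I_V(X\wedge Z)\le H(T)+H(Z|T)$. Since $P(T=t)=\prod_kP(t_k=t)$, $K\ge2$ and $-u\log u\le1/e$, we get $H(T)\le(K+1)/e$.

Given $T=t\neq 0$, we bound the entropy of $Z$ by its cross-entropy with the following distribution. Choose the format of the output uniformly among the at most $2K+3$ possibilities. Draw $a_0$, if present, uniformly. Draw each other $w$-bit string $a_k$ from the equal mixture of the uniform distribution and the image of $\nu_k$ under the corresponding map. The observed $a_k$ then has probability at least $\frac12\max\{2^{-w},\nu_k(v_k)\}$. As $w$ is $b$ or $\lceil\alpha b\rceil$, the observed output has probability at least $s^{-\lambda}e^{-O_K(1)}$. This proves (6). $\square$

We turn to the converse bounds. Fix $0<\delta<1$ and put

$$\Lambda=\log(40q/\delta),\qquad\delta/20\le\epsilon\le\Lambda,\qquad J=\lceil\Lambda/\epsilon\rceil,$$

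where $\epsilon$ will be specified later. For $\mu>0$ and distributions $w,g$ on $\mathcal Z$, let

$$\ell_\mu(w,g)\triangleq\min_v\,[D(v\|g)+\mu D(v\|w)]=-(1+\mu)\log\sum_zw(z)^{\frac\mu{1+\mu}}g(z)^{\frac1{1+\mu}}.\tag{14}$$

The second expression shows that $e^{-\ell_\mu(w,g)}$ is concave in $g$. By the variational formula for mutual information,

$$\Phi_S(P,\mu)\triangleq\min_V\,[I_V^S+\mu D(V\|W|P)]=\min_g\ \mathbb E\,\ell_\mu\big(W(\cdot|X),g(\cdot|X_{S^c},Q)\big),\tag{15}$$

where $V$ may depend on $Q$.

Let $\mathcal N$ consist of the distributions on $\mathcal Z$ that are proportional to a vector of positive integers with sum at most $e^\Lambda$. Then $\log|\mathcal N|\le q\Lambda$. Every $g\in\mathcal N$ has entries at least $e^{-\Lambda}$, so $0\le\ell_\mu(w,g)\le\Lambda$.

Any distribution $g$ can be *rounded* to $\hat g\in\mathcal N$, with $\hat g(z)\propto\lfloor20qg(z)/\delta\rfloor+1$. Since $g\le(1+\delta/20)\hat g$, rounding increases $\ell_\mu$ by at most $\epsilon$.

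**Definition 2.** *An $S$-reference is a family $G$ of distributions $G_t(\cdot|i_{S^c})$ on $\mathcal Z$, for $t\in[n]$, with all entries at least $e^{-\Lambda}$. Its loss at the message tuple $i$ is*

$$F_\mu(i,G)\triangleq\frac1n\sum_t\ell_\mu\big(W_{i,t},G_t(\cdot|i_{S^c})\big).$$

For a fixed $i$ and distributions $V=(V_1,\dots,V_n)$ on $\mathcal Z$, write

$$c(V)=\frac1n\sum_tD(V_t\|W_{i,t}),\qquad f(V,G)=\frac1n\sum_tD\big(V_t\|G_t(\cdot|i_{S^c})\big).$$

Thus $F_\mu(i,G)=\min_V[f(V,G)+\mu c(V)]$. The first lemma assigns slopes $\mu$ to the message tuples before any reference is chosen.

**Lemma 1.** *Let $E>0$ and $n\ge12J^3/\delta$. Suppose that*

$$\mathcal A_0\triangleq\{i:W_i(D_i^c)\le\tfrac14e^{-(1+\delta/2)nE}\}$$

*has density at least $1/2$. Then $\hat R_{[K]}\le\Lambda$. There are also a set $\mathcal A\subset\mathcal A_0$, with $\mathcal A_0\setminus\mathcal A$ of density at most $2^Ke^{-\epsilon n}$, and slopes $\mu_S(i)\in\{\epsilon/E,2\epsilon/E,\dots,J\epsilon/E\}$ for $i\in\mathcal A$, such that the following hold for every $S$.*

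*(a) For each $S$-reference $G$, all $i\in\mathcal A$ outside a set of density at most $e^{-\epsilon n/J}$ satisfy*

$$F_{\mu_S(i)}(i,G)\ge\hat R_S+\mu_S(i)E-7\epsilon.\tag{16}$$

*(b) Let $Y$ be a random element of $\mathcal A$ with $\mu_S(Y)=\mu$ constant. Let $G$ be an $S$-reference determined by a random variable $U$. If $H(Y|U)\ge\log M-\Delta$ and $n\ge3J^2(\Delta+1)/\epsilon$, then*

$$\mathbb EF_\mu(Y,G)\ge\hat R_S+\mu E-8\epsilon.\tag{17}$$

*Proof.* The sets $D_i$ with $i\in\mathcal A_0$ are nonempty. So $M\le2q^n$, and $\hat R_{[K]}\le\Lambda$.

Fix $S$ and put $\tau=\epsilon n/J$. Say that $G$ *covers* the pair $(i,j)\in\mathcal M\times[J]$ if

$$F_{j\epsilon/E}(i,G)<\hat R_S+j\epsilon-7\epsilon.$$

Build a list of references by adding one whenever it covers more than $e^{-\tau}M$ pairs not yet covered. The process stops with at most $Je^\tau$ references. We claim that the tuples $i\in\mathcal A_0$ for which all $J$ pairs are covered have density at most $e^{-\epsilon n}$.

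Take such an $i$, and let the list member $G^j$ cover $(i,j)$. Minimize $f(V,G)$ over all $V$ with $c(V)\le E$ and all letterwise mixtures $G=\sum_jw_jG^j$. Call the minimum $f^*$. This program is convex, and $V=W_i$ is strictly feasible. Hence there is a multiplier $\mu\ge0$ with

$$f^*\le f(V,G)+\mu(c(V)-E)$$

for all mixtures $G$ and all $V$ with $c(V)<\infty$. Taking $V=W_i$ gives $\mu E\le\Lambda$, so some $j\in[J]$ has $0\le j\epsilon/E-\mu\le\epsilon/E$. Taking $G^j$ and the $V$ that attains $F_{j\epsilon/E}(i,G^j)$ gives $f^*<\hat R_S-6\epsilon$.

Keep the optimal $V$, and replace the optimal weights by weights proportional to $\lceil Jw_j/\epsilon\rceil$. This lowers each entry of the mixture by a factor of at most $1+\epsilon$. The resulting $G$ therefore has $f(V,G)<\hat R_S-5\epsilon$. Since $1/\epsilon\le J$ and $\epsilon n\ge12J^2/\delta$, the number of references that can arise in this way is at most

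$$\big(Je^\tau(J/\epsilon+2)\big)^J\le e^{2\epsilon n}.\tag{18}$$

Let $V^n$ and $G^n$ be the product distributions on $\mathcal Z^n$. By data processing,

$$V^n(D_i^c)\le\frac{nE+\log2}{(1+\delta/2)nE+\log4}\le1-\frac\delta3.$$

Under $V_t$, the second moment of $\log(V_t/G_t)$ is at most $\Lambda^2+4e^{-2}\le2\Lambda^2$. By Chebyshev's inequality, $\log(V^n/G^n)$ exceeds $n(f(V,G)+\epsilon)$ with probability at most $2J^2/n\le\delta/6$. Consequently,

$$G^n(D_i|i_{S^c})\ge\frac\delta6e^{-n(\hat R_S-4\epsilon)}\ge e^{-n(\hat R_S-3\epsilon)}.$$

The decoding sets are disjoint. So, for fixed $G$ and $i_{S^c}$, at most a fraction $e^{-3\epsilon n}$ of the values of $i_S$ satisfy this inequality. Together with (18), this proves the claim.

Remove the fully covered tuples, for every $S$, to obtain $\mathcal A$. For $i\in\mathcal A$ put $\mu_S(i)=j\epsilon/E$, where $(i,j)$ is a pair not covered by the list for $S$. Part (a) is the stopping rule.

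For (b), let $\pi$ be the probability that (16) fails at $(Y,G)$. If $Y$ were uniform on $\mathcal M$ and independent of $U$, then by (a) it would lie in $\mathcal A$ and violate (16) with probability at most $e^{-\tau}$. Data processing gives $\Delta\ge\pi\tau-\log2$, so $\pi\le1/(3J)$. The right side of (16) is at most $3\Lambda\le3J\epsilon$, and $F_\mu\ge0$. This proves (17). $\square$

The next lemma is the wringing step.

**Lemma 2.** *Let $\mathcal B\subset\mathcal M$ have density at least $e^{-\sigma}$, where $\sigma\ge1$, and put*

$$\Delta=\min\{\sigma+\lceil\sigma J^2\rceil\log|\mathcal X|,\ 2^K(qJ)^{K-1}\sigma\}.\tag{19}$$

*There is an admissible $P$ with the following property. For every $S$ and $\mu>0$, there are random variables $U$ and $Y\in\mathcal B$, and an $S$-reference $G$ determined by $U$, such that*

$$H(Y|U)\ge\log M-\Delta,\qquad\mathbb EF_\mu(Y,G)\le\Phi_S(P,\mu)+2\epsilon.\tag{20}$$

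*The same holds with $\Delta=\sigma$ for some $P$ with constant $Q$ that need not be admissible.*

*Proof.* For the last assertion, let $Y$ be uniform on $\mathcal B$, and let $T$ be independent and uniform on $[n]$. Let $P$ be the distribution of $x_T(Y)$. Take $U$ constant, and take for $G$ the rounded minimizer in (15). We treat the two terms of (19) separately.

*First term.* Here we condition on coordinates, as in [3], [4]. Keep $Y$ uniform on $\mathcal B$. Put $m=\lceil\sigma J^2\rceil$, draw independent uniform times $T_1,\dots,T_m$, and let $U_j=(T_l,x_{T_l}(Y))_{l<j}$.

Compare the conditional distribution of $x_{T_j}(Y)$ given $(U_j,T_j)$ with the one obtained when $Y$ is uniform on $\mathcal M$. The latter is a product distribution, because the conditioning restricts each user's message separately. By the chain rule, the expected divergences between the two sum over $j$ to at most $\sigma$. Choose $j$ whose term is at most $J^{-2}$.

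Put $U=U_j$ and $Q=(U_j,T_j)$. Define $P$ by drawing $X$, given $Q$, from the product distribution just described. The rounded minimizer in (15) is an $S$-reference determined by $U$. By Pinsker's inequality, replacing $X$ by $x_{T_j}(Y)$ changes its expected loss by at most $\Lambda/J\le\epsilon$. Also $H(Y|U)\ge\log M-\sigma-m\log|\mathcal X|$. This gives (20).

*Second term.* Put $m=qJ$. For each user $k$, draw a list $Y_{k,1},\dots,Y_{k,2m}$ of independent uniform messages. Consider the event that every tuple formed from one entry of each list lies in $\mathcal B$. For lists of length one, its probability is at least $e^{-\sigma}$. By Jensen's inequality, lengthening one list from $1$ to $2m$ leaves at least the $2m$-th power of the previous probability. So the event has probability at least $\exp\{-(2m)^K\sigma\}$.

Condition on this event. The resulting distribution is invariant under separate permutations of the lists. The numbers

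$$h_l=\log M-H\big((Y_{k,l})_k\,\big|\,(Y_{k,l'})_{k,\,l'<l}\big)$$

are therefore nonnegative and nondecreasing in $l$. Their sum is at most $(2m)^K\sigma$, so $h_m\le2^Km^{K-1}\sigma$. Keep only the first $m$ entries of each list. By symmetry, any tuple formed from the lists has entropy $\log M-h_m$ given all the other entries.

Let $Q$ consist of the lists and an independent uniform time $T$. Each user picks a uniform entry of its list and sends the $T$-th letter of that codeword. This defines an admissible $P$.

Fix $S$ and $\mu$. Choose the minimizer $g$ in (15) so that it does not depend on the order of the lists. Let $Y^j$ be the tuple with entries $Y_{k,j}$ for $k\in S$ and $Y_{k,1}$ for $k\notin S$. All the $Y^j$ agree outside $S$, so at time $t$ they are assigned the same distribution $g_t$ by $g$. By symmetry, for every $j$,

$$\frac1n\sum_t\mathbb E\,\ell_\mu(W_{Y^j,t},g_t)=\Phi_S(P,\mu).\tag{21}$$

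The distribution $g_t$ depends on all the lists. We replace it by a prediction from earlier entries. For each $t$ and each $u\in\mathcal N$, put

$$\omega_j(u)=\exp\Big\{-\sum_{l<j}\ell_\mu(W_{Y^l,t},u)\Big\},\qquad G_t^j=\frac{\sum_u\omega_j(u)\,u}{\sum_u\omega_j(u)}.$$

Concavity of $e^{-\ell_\mu}$ gives

$$\exp\{-\ell_\mu(W_{Y^j,t},G_t^j)\}\ge\frac{\sum_u\omega_{j+1}(u)}{\sum_u\omega_j(u)}.$$

Multiply over $j\le m$ and keep only the term $u=\hat g_t$ in the last numerator. Since $\log|\mathcal N|\le q\Lambda\le m\epsilon$, we obtain

$$\sum_{j=1}^m\ell_\mu(W_{Y^j,t},G_t^j)\le\sum_{j=1}^m\ell_\mu(W_{Y^j,t},g_t)+2m\epsilon.$$

By (21), some $j$ has $\mathbb EF_\mu(Y^j,G^j)\le\Phi_S(P,\mu)+2\epsilon$.

Take $Y=Y^j$ and $U=(Y_{k,l})_{k\in S,\,l<j}$. Then $G^j$ depends only on $U$ and $Y_{S^c}$, so it is an $S$-reference determined by $U$. Finally, $U$ consists of entries other than those of $Y$, so $H(Y|U)\ge\log M-h_m$. $\square$

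*Proof of Theorem 3.* It suffices to show that $P_e\le\frac18e^{-(1+\delta)nE}$, with $E>0$, implies $E_{sp}(\mathbf R)\ge E$.

Take $\epsilon=\delta/10$, so that $J=O(\log q)$. Implied constants depend only on $K$ and $\delta$. By Markov's inequality, $\mathcal A_0$ has density at least $1/2$. For large $C$, Lemma 1 applies and $\mathcal A$ has density at least $1/4$. All the slopes take constant values $\mu_S$ on some $\mathcal B\subset\mathcal A$ of density at least $e^{-\sigma}$, where

$$\sigma=\log4+2^K\log J=O(\log q).$$

Apply Lemma 2 to $\mathcal B$. By (19),

$$3J^2(\Delta+1)/\epsilon=O\big(\min\{\log|\mathcal X|\log^5q,\ q^{K-1}\log^{K+2}q\}\big),$$

which is at most $n$ by (9). Hence (17) and (20) give a single admissible $P$ with

$$\Phi_S(P,\mu_S)\ge\hat R_S+\mu_SE-10\epsilon\ge R_S+\mu_SE\qquad\text{for all }S.\tag{22}$$

The vector of the $2^K-1$ left sides is an average over $Q$. By Carathéodory's theorem it is unchanged for a suitable admissible $P$ with $|\mathcal Q|\le2^K$.

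If a test channel has $I_V^S\le R_S$ for some $S$, then (15) and (22) force $D(V\|W|P)\ge E$. So $E_{sp}(\mathbf R)\ge E$.

For $E_H$, use the last assertion of Lemma 2. Then $\Delta=\sigma$, and $n\ge C\log^3q$ is enough. $\square$

*Proof of Theorem 4(a).* Take $\epsilon=(\delta/10)\log q\ge\delta/20$. Then $J$ is bounded in terms of $\delta$, so every requirement on $n$ below depends only on $K,\delta,E$. By Markov's inequality, $\mathcal A_0$ has density at least $1-4e^{-\delta nE/2}$. Thus Lemma 1 applies for large $n$, and the density of $\mathcal A$ tends to one.

Put $E'=(1-r)E/(1-1/K)\le E$, and suppose that $E_\Sigma(rR-10\epsilon)<E'$. Then $R>0$. Choosing a test channel separately for each value of $Q$ shows that

$$\Phi_{[K]}(P,\mu)\le rR+\mu E'-10\epsilon\tag{23}$$

for every admissible $P$ and every $\mu>0$. The slope $\mu_0=(1-1/K)R/E$ satisfies

$$rR+\mu_0E'=R=R/K+\mu_0E.\tag{24}$$

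Number the users so that $\hat R_1\ge R/K$. Call $i\in\mathcal A$ *steep* if $\mu_{\{1\}}(i)\ge\mu_0$.

Suppose first that the steep tuples have density at least $1/(2J)$. Then a set $\mathcal B$ of density at least $1/(2J^2)$ has a common slope $\mu_{\{1\}}=\mu\ge\mu_0$. Let $Y$ be uniform on $\mathcal B$, let $T$ be an independent uniform time, and put $Q=(T,Y_2,\dots,Y_K)$ and $X=x_T(Y)$. This distribution is admissible, since only $X_1$ is random given $Q$.

The rounded minimizer for $\Phi_{[K]}(P,\mu)$ is a $\{1\}$-reference. Apply (17) with $U$ constant and $\Delta=\log(2J^2)$. Together with (23), this gives

$$R/K+\mu E-8\epsilon\le rR+\mu E'-9\epsilon.$$

This contradicts (24), because $(\mu-\mu_0)(E-E')\ge0$.

Suppose instead that the steep tuples have density below $1/(2J)$. Let $Y$ be uniform on $\mathcal M$, and put $Q=T$ and $X=x_T(Y)$. This is again admissible. Let $G$ be the rounded minimizer for $\Phi_{[K]}(P,\mu_0)$. By (23) and (24),

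$$\mathbb EF_{\mu_0}(Y,G)\le R-9\epsilon.\tag{25}$$

This $G$ does not depend on the messages, so it is both a $\{1\}$-reference and a $[K]$-reference. For large $n$, all tuples outside a set of density at most $1/J$ lie in $\mathcal A$, are not steep, and satisfy (16) for both choices of $S$. Take such a tuple $i$ and any $V$ with $c(V)<\infty$.

If $c(V)\le E$, then (16) with $S=[K]$ gives $f(V,G)\ge R-7\epsilon$. If $c(V)>E$, then (16) with $S=\{1\}$ and (24) give

$$f(V,G)+\mu_0c(V)\ge f(V,G)+\mu_{\{1\}}(i)\,(c(V)-E)+\mu_0E\ge R-7\epsilon.$$

Hence $F_{\mu_0}(i,G)\ge R-7\epsilon$. Since $F_{\mu_0}\ge0$ everywhere and $R\le\Lambda\le J\epsilon$, we conclude that $\mathbb EF_{\mu_0}(Y,G)\ge R-8\epsilon$. This contradicts (25). $\square$
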